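# Quantum learning: optimal labelling of many test systems with one training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical training set can be used any number of times. A quantum one is disturbed by use, so the accuracy with which it labels a new system may depend on how many other systems it must label. We determine this dependence for two unknown states of any finite dimension, pure or mixed, whose Helstrom measurement is unique and non-trivial.

A learner holds $n$ labelled and $m$ unlabelled systems, and may use any joint measurement to guess all $m$ labels. We prove that the local minimax excess risk per label is $n^{-1}\Phi(m/(n+m))+o(n^{-1})$, where $\Phi$ is the value of an explicit convex programme. Apart from an exceptional case which we characterise, $\Phi$ is strictly increasing. The optimal strategy uses the back-action of a weak measurement on the test systems.

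The same function solves two restricted problems. A learner who must produce a classical classifier, with the help of $u$ spare unlabelled systems, has optimal constant $\Phi(1+n/u)$. Non-signalling learners have this constant too as soon as $m\to\infty$, however slowly.

## 1. Introduction

Learning theory distinguishes two ways of using labelled examples [1]. In *induction* one builds a classifier and applies it to future inputs. In *transduction* the inputs to be labelled are already at hand, and only their labels are required. Vapnik's argument for transduction is that building a classifier is a harder task than the one which was set.

Guţă and Kotłowski [2] applied this principle to two unknown qubit states. They found the best constant in the $n^{-1}$ excess risk of a classifier learned from $n$ labelled copies, and showed that estimating the states first is generally wasteful. Their learner still takes an intermediate step, since it turns the training set into a classical description of a measurement. At the opposite extreme, a programmable discriminator measures the whole training set together with a single test system.

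This suggests a question. *How well can one quantum training set label $m$ systems, as a function of $m$?* One might expect the advantage of joint measurements to fade after a few uses, leaving the constant of [2]. We show that it persists in full for $m=o(n)$, declines on the scale $m\asymp n$, and in general never disappears.

Our answer is a single non-decreasing function $\Phi$ on $[0,\infty]$. We also allow $u$ spare unlabelled systems, whose labels are not requested. Theorem 5.1 gives the following constants.

| Strategies | $n\,\times$ optimal excess risk |
|---|---|
| arbitrary, for any $u$ | $\Phi\big(m/(n+m)\big)$ |
| inductive | $\Phi(1+n/u)$ |
| non-signalling, with $m\to\infty$ | $\Phi(1+n/u)$ |

The single-test problem and the problem of [2] are the two end points $\Phi(0)$ and $\Phi(\infty)$. In between, an unlabelled system helps an inductive learner and is worthless to an unrestricted one. If it must itself be labelled, it harms the unrestricted learner.

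The main difficulty is the lower bound, which must cover all measurements with $2^m$ outcomes. We purify the test systems and use the fact that the $m$ guesses commute. This ties the commutators of the errors to the influence which each test system has on the labels of the others. The proofs work directly with the finite sample and do not use local asymptotic normality.

*Related work.* Programmable discriminators were studied in [3, 4], and their Bayesian risk for mixed qubits was computed in [5, 6]. These works ask for one label; the several test copies allowed in [5] all share it. Sentís et al. [7] showed that measuring the training set first loses nothing asymptotically for equiprobable qubit states of equal, known purity. For coherent states, a joint measurement with one test system beats strategies based on Gaussian estimation [8]. The transductive architectures surveyed in [9] likewise spend the training copies on one test example.

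The closest work on many labels is that of Monràs, Sentís and Wittek [10]. They show that non-signalling learners are within $O(m^{-1/6})$ of inductive ones, with a constant depending on the dimension of the training register. That dimension is exponential in $n$, so their bound does not reach the order $n^{-1}$ when $m\asymp n$. It also excludes the strategies which turn out to be optimal. Related limits for tasks with quantum outputs appear in [11], and the wear of a repeatedly used quantum reference was studied in [12].

Several tools are borrowed. The functional $h$ below is Holevo's [13], and its dual form is studied in [14]. We remove bias by integrating against a prior, as in the van Trees method [15], and use influence operators as in [16]. Using unlabelled data as a control variate is a classical idea [17]. Our pointer coupling is of Arthurs–Kelly type [18], and Tsang [19] has proposed couplings of collective observables to bosonic pointers for estimation.

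Section 2 sets up the problem and Section 3 introduces $\Phi$. Section 4 proves the lower bounds. Section 5 constructs optimal strategies, states the main theorem and evaluates it for qubits.

## 2. Inductive and transductive learning

### 2.1. Classical learning

Suppose we have $n$ labelled and $m$ unlabelled samples from one distribution, and are scored by the expected fraction of wrong labels. The optimal score cannot get worse as $m$ grows. Indeed, each point of a larger batch can be labelled by running the old rule on a copy of part of the data, with that point in a random position. This argument needs copies, so it is unavailable for quantum data.

### 2.2. Quantum learning

A source emits a state $\rho$ on $\mathbb C^d$ with label $+1$, or a state $\sigma$ with label $-1$, with probabilities $\pi_0,\pi_1$. Both the states and the priors are unknown. A labelled system has density matrix $\theta=\pi_0\rho\oplus\pi_1\sigma$ in $M_d\oplus M_d$. We identify $A\in M_d$ with $A\oplus A$, and write $Y=\mathbf 1\oplus(-\mathbf 1)$ for the label. Put
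$$
\tau_\theta=\pi_0\rho+\pi_1\sigma,\qquad \Delta_\theta=\pi_0\rho-\pi_1\sigma,\qquad Z_\theta=\operatorname{sign}\Delta_\theta .
$$
An unlabelled system has state $\tau_\theta$. If $\theta$ is known, the best guess of its label is the outcome of the Helstrom observable $Z_\theta$, with error probability $P_e^*=\frac12(1-\operatorname{Tr}|\Delta_\theta|)$ [20].

The data are $n$ labelled *training* systems, $u\ge0$ unlabelled *spare* systems and $m\ge1$ unlabelled *test* systems, all independent. A *strategy* $\mathcal M$ is any POVM on the data with outcomes $(\hat Y_1,\dots,\hat Y_m)\in\{\pm1\}^m$. Its excess risk is
$$
R_\theta(\mathcal M)=\frac1m\sum_{i=1}^m r_i,\qquad r_i=\mathbb P_\theta(\hat Y_i\ne Y_i)-P_e^*, \tag{1}
$$
where $Y_i$ is the hidden label of test system $i$.

A strategy is *non-signalling* [10] if the marginal POVM of each $\hat Y_i$ acts trivially on the other test systems. It is *inductive* if it measures the training and spare systems, uses the outcome to choose a binary POVM on $\mathbb C^d$, and applies that POVM to every test system. Inductive strategies are non-signalling, and their risk does not depend on $m$. For $u=0$ they are the strategies of [2].

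### 2.3. Local minimax formulation

Fix $\theta_0$, and write $\tau,\Delta,Z$ for the operators at $\theta_0$. Throughout we assume that
$$
\Delta\text{ is invertible and has eigenvalues of both signs.} \tag{2}
$$
For qubits this is the assumption of the main theorem of [2]. It implies $\tau>0$, since $\ker\tau\subset\ker\Delta$. The states $\rho,\sigma$ need not have full rank. As in [2], the learner may use $\theta_0$, which stands for a rough preliminary estimate.

**Definition 2.1.** Fix $0<\epsilon<1/4$. The rescaled local minimax risk is
$$
\mathcal R(n,u,m)=\inf_{\mathcal M}\ \sup_{\|\theta-\theta_0\|_1\le n^{-1/2+\epsilon}} nR_\theta(\mathcal M).
$$
Restricting to non-signalling or inductive strategies gives $\mathcal R_{\rm ns}$ or $\mathcal R_{\rm ind}$.

The numbers $u,m$ may depend arbitrarily on $n$. All $O$ and $o$ estimates refer to $n\to\infty$ and are uniform over the ball in this definition.

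## 3. The Holevo functional and the risk curve

### 3.1. The Holevo functional

For a Hermitian $k\times k$ matrix $C$, with entrywise imaginary part $\operatorname{Im}C$, let
$$
h(C)=\operatorname{Tr}C+\|\operatorname{Im}C\|_1=\max_{K'}\sum_{a,b}(\delta_{ab}+iK'_{ab})C_{ab}. \tag{3}
$$
The maximum is over real antisymmetric $K'$ with $\|K'\|\le1$. Since $\mathbf 1+iK'\ge0$, each linear functional in (3) is positive. Hence $h$ is convex, Lipschitz and monotone in the matrix order.

### 3.2. Linearising the Helstrom measurement

Let $|p\rangle$ be an orthonormal eigenbasis of $\Delta$, with eigenvalues $\lambda_p$. Call a matrix *odd* if it anticommutes with $Z$, that is, if its $(p,q)$ entry vanishes unless $\lambda_p\lambda_q<0$.

Choose a real basis $X_1,\dots,X_k$ of the odd Hermitian matrices such that
$$
W_{ab}:=\operatorname{Tr}(|\Delta|X_aX_b)=\delta_{ab}+iK_{ab}
$$
with $K$ real. As $W$ is the Gram matrix of linearly independent vectors, $K$ is antisymmetric and $\|K\|<1$. Define
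$$
\ell(C)=\sum_{a,b}W_{ab}C_{ab},\qquad f_a=\tfrac12(|\Delta|X_a+X_a|\Delta|).
$$
Then $\operatorname{Tr}(f_aX_b)=\delta_{ab}$. The functional $\ell$ is positive, and $\ell(C)=h(C)=\operatorname{Tr}C$ for real symmetric $C$.

By the divided-difference formula, the derivative of the sign function at $\Delta$ is
$$
J(B)=\sum_{\lambda_p\lambda_q<0}\frac{2B_{pq}}{|\lambda_p-\lambda_q|}\,|p\rangle\langle q|=\sum_aX_a\operatorname{Tr}(X_aB). \tag{4}
$$
The second equality holds because $J(f_a)=X_a$. Since $\operatorname{Tr}(X_a\Delta)=0$, we obtain
$$
Z_\theta=Z+\sum_aX_a\operatorname{Tr}(X_a\Delta_\theta)+O(\|\theta-\theta_0\|_1^2). \tag{5}
$$

We abbreviate $\operatorname{Tr}(\tau B)$ to $\tau(B)$, and similarly for $\Delta$ and $\theta$. For a tuple $A=(A_1,\dots,A_k)$ of Hermitian $d\times d$ matrices, set
$$
\begin{gathered}
V_{ab}=\tau(X_aX_b),\qquad L(A)_{ab}=\Delta(X_aA_b+A_aX_b),\\
G(A)_{ab}=\tau(A_aA_b)-\tau(A_a)\tau(A_b).
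\end{gathered} \tag{6}
$$
The covariance matrix of the observables $YX_a-A_a$ in the state $\theta_0$ is $V-L(A)+G(A)$. Adding scalars to the $A_a$ changes neither $L$ nor $G$.

**Lemma 3.1.**

(a) The odd part of $B$ is $\sum_aX_a\operatorname{Tr}(f_aB)$. If $\lambda_p\lambda_q<0$, then $\sum_a(X_a)_{qp}f_a=|p\rangle\langle q|$.

(b) For Hermitian $B$, $\operatorname{Tr}(B[Z,f_a])=2i\operatorname{Im}\Delta(X_aB)$.

(c) $\ell(L(A))=0$ for every $A$.

*Proof.* The first claim in (a) expresses the duality of the bases $X_a$ and $f_a$. Its $(q,p)$ entry gives the second. Part (b) follows from $[Z,f_a]=2Zf_a=[\Delta,X_a]$.

For (c), equation (4) gives $\sum_aW_{ab}X_a=J(X_b|\Delta|)$, so
$$
\ell(L(A))=2\operatorname{Re}\sum_b\operatorname{Tr}\big(\Delta\,J(X_b|\Delta|)\,A_b\big).
$$
The matrix $\Delta J(X_b|\Delta|)$ has entries $2\lambda_p|\lambda_q|(X_b)_{pq}/|\lambda_p-\lambda_q|$ for $\lambda_p\lambda_q<0$, and zero otherwise. It is anti-Hermitian, so each trace is imaginary. ∎

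### 3.3. The risk curve

**Definition 3.2.** For $0\le s<\infty$ let
$$
\Phi(s)=\frac14\inf_A h\big(C_s(A)\big),\qquad C_s(A)=V-L(A)+sG(A), \tag{7}
$$
and put $\Phi(\infty)=h(V)/4$.

By (3), this is a convex minimisation over finitely many variables.

**Lemma 3.3.** The function $\Phi$ is continuous and non-decreasing on $[0,\infty]$, and
$$
\Phi(0)=\frac14\ell(V)=\sum_{\lambda_p\lambda_q<0}\frac{|\lambda_p|\,\tau_{qq}}{(\lambda_p-\lambda_q)^2}, \tag{8}
$$
where the sum is over ordered pairs. It is constant if $\frac12(\tau+Z\tau Z)=\mathbf 1/d$, and strictly increasing otherwise.

*Proof.* Monotonicity follows from $G\ge0$ and, at infinity, from the choice $A=0$. Let $c=1-\|K\|>0$. We have $h(C)\ge\ell(C)+c\|\operatorname{Im}C\|_1$ and $\ell(G)\ge c\operatorname{Tr}G$. Lemma 3.1(c) therefore gives
$$
h(C_s(A))\ge\ell(V)+c\big(s\operatorname{Tr}G(A)+\|\operatorname{Im}C_s(A)\|_1\big). \tag{9}
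$$

The matrices $[Z,f_a]=2Zf_a$ are linearly independent. By Lemma 3.1(b), $\operatorname{Im}L(A)$ can thus be any real antisymmetric matrix. Choose $A$ so that $C_0(A)$ is real. Then $h(C_0(A))=\ell(V)$, which proves the first equality in (8) and continuity at $0$. For the second equality, write $\ell(V)=\operatorname{Tr}[(|\Delta|\otimes\tau)(\sum_aX_a\otimes X_a)^2]$ and note that by (4)
$$
\sum_aX_a\otimes X_a=\sum_{\lambda_p\lambda_q<0}\frac{2\,|p\rangle\langle q|\otimes|q\rangle\langle p|}{|\lambda_p-\lambda_q|}.
$$

As $s\to\infty$, (9) forces near-minimisers with $\tau(A_a)=0$ to tend to zero. Since $h(C_s(A))\ge h(V-L(A))$, the function is continuous at infinity. By (3), $h(C_{1/\mu}(A))$ is jointly convex in $A$ and $\mu>0$. Hence $\Phi(1/\mu)$ is convex in $\mu$, and so continuous.

If $\operatorname{Im}V=0$, the end points agree. Otherwise (9) gives $\Phi(s)>\Phi(0)$ for all $s>0$. A convex non-increasing function of $\mu$ which never attains its limit at infinity is strictly decreasing, so $\Phi$ is strictly increasing.

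Finally, $\operatorname{Im}V=0$ means that $\tau([X,X'])=0$ for all odd $X,X'$. Equivalently, $\frac12(\tau+Z\tau Z)$ commutes with every odd matrix. The odd matrices generate $M_d$, which gives the stated condition. ∎

## 4. Local formulation of the labelling problem

### 4.1. The loss function

By Naimark's theorem, a strategy can be realised by measuring commuting observables $S_1,\dots,S_m$, with $S_i^2=\mathbf 1$, on the data and an ancilla in a fixed state. A superscript $(i)$ will denote action on test system $i$. Put
$$
D_i=S_i-Z_\theta^{(i)}.
$$
Let $\varrho_i$ be the product state of the data and ancilla, with the factor $\tau_\theta$ of test system $i$ replaced by $|\Delta_\theta|$. The expectation of $Y_i\hat Y_i$ is obtained by inserting $\Delta_\theta$ there instead. As $D_i^2=2-S_iZ_\theta^{(i)}-Z_\theta^{(i)}S_i$, the loss is exactly quadratic:
$$
r_i=\tfrac14\operatorname{Tr}(\varrho_iD_i^2). \tag{10}
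$$

In the rest of this section we consider strategies with $R_\theta=O(1/n)$. This suffices for the lower bounds, after passing to subsequences.

Purify each test system by a vector $\varphi=\sum_q|q\rangle\otimes|\varphi_q\rangle\in\mathbb C^d\otimes\mathbb C^d$. Since $\tau_\theta$ is bounded below, the $\varphi_q$ have a uniformly bounded dual basis $g_q$, with $\langle g_p|\varphi_q\rangle=\delta_{pq}$. On the purifying factor of system $i$ define
$$
T_i(f)=\sum_{p,q}f_{pq}\,|g_q\rangle\langle g_p|,\qquad f\in M_d .
$$
Then $T_i(f)^*=T_i(f^*)$ and $\langle\varphi,(B\otimes T_i(f))\varphi\rangle=\operatorname{Tr}(fB)$.

Let $\Omega=\Omega_0\otimes\varphi^{\otimes m}$, where $\Omega_0$ purifies the other systems and the ancilla. Write $\langle\,\cdot\,\rangle$ for expectations in $\Omega$. Thus *inserting $T_i(f)$ in the expectation of a physical operator replaces the state of test system $i$ by $f$*. Moreover, $T_i(f)$ commutes with all physical operators.

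Since $|\Delta_\theta|$ is bounded below, (10) gives
$$
\langle D_i^2T_i(f)\rangle=O(\|f\|\,r_i),\qquad \frac1m\sum_i\|D_i\Omega\|^2=O(1/n). \tag{11}
$$
The errors of the whole batch are summarised by the Hermitian operators
$$
E_a=\frac1m\sum_iD_i\,T_i(f_a),\qquad \|E_a\Omega\|=O(n^{-1/2}).
$$

### 4.2. The influence of the data

Let $b_a(\theta)=\langle E_a\rangle$. The quantity
$$
b_a(\theta)+\operatorname{Tr}(f_aZ_\theta)=\frac1m\sum_i\langle S_iT_i(f_a)\rangle
$$
is a polynomial in three states: that of the training systems, that of the spare systems, and that of the remaining test systems. Denote its gradients along traceless directions by
$$
I_a\in M_d\oplus M_d,\qquad B'_a\in M_d,\qquad B_a\in M_d,
$$
respectively. They are Hermitian, and we normalise them by $\theta(I_a)=\tau_\theta(B_a')=\tau_\theta(B_a)=0$. For example, every traceless $g$ satisfies
$$
\operatorname{Tr}(gB_a)=\frac1m\sum_{i\ne j}\langle D_iT_i(f_a)T_j(g)\rangle . \tag{12}
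$$
We have $B=0$ if the strategy is non-signalling, and in particular if $m=1$. If $u=0$, then $B'=0$ and terms containing it are omitted.

Define the collective observables
$$
F_a=\frac1{\sqrt n}\sum_{\rm training}I_a+\frac{\sqrt n}{u}\sum_{\rm spare}B_a'+\frac{\sqrt n}{m}\sum_{\rm test}B_a .
$$
Their covariance matrix is
$$
\Sigma_{ab}=\langle F_aF_b\rangle=\theta(I_aI_b)+\frac nu\tau_\theta(B'_aB'_b)+\frac nm\tau_\theta(B_aB_b). \tag{13}
$$

**Lemma 4.1.** We have $\Sigma=O(1)$, $\|B_a\|=O(\sqrt{m/n})$ and
$$
\sqrt n\,\langle E_aF_b\rangle=\Sigma_{ab}+O(m^{-1/2}).
$$
The error term vanishes if $B=0$.

*Proof.* Multiplying on the right by a centred observable $H$ of one training system replaces its state by the traceless matrix $H\theta$. Summing over the training systems gives $\operatorname{Tr}(H\theta I_a)=\theta(I_aH)$. The same argument applies to the spare systems, and to the test systems $j\ne i$ in the $i$th term of $E_a$. These contributions add up to $\Sigma_{ab}$.

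By (13), $\|B_b\|=O(\sqrt{m/n}\,\Sigma_{bb}^{1/2})$. The remaining terms, with $j=i$, are therefore
$$
\frac n{m^2}\sum_i\langle D_iT_i(f_a)B_b^{(i)}\rangle=O\Big(\frac{\sqrt n}m\|B_b\|\Big)=O\big(m^{-1/2}\Sigma_{bb}^{1/2}\big).
$$
Taking $a=b$ and applying Cauchy–Schwarz gives $\Sigma_{aa}=O(\Sigma_{aa}^{1/2})$. All the claims follow. ∎

Next we choose a prior on the local ball. Let $\kappa=\frac12n^{-1/2+\epsilon}$ and $\theta=(1-\kappa)\theta_0+\kappa\theta'$. Here $\theta'$ has a fixed smooth density, compactly supported in the interior of the state space of $M_d\oplus M_d$. A bar denotes the average over this prior.

**Lemma 4.2.** Up to multiples of the identity,
$$
\bar I_a+\bar B_a+\bar B_a'=YX_a+o(1). \tag{14}
$$

*Proof.* Fix a traceless Hermitian $g\in M_d\oplus M_d$. By the chain rule, (4) and the smoothness of $Z_\theta$,
$$
\partial_gb_a=\operatorname{Tr}\big[g(I_a+B_a+B_a'-YX_a)\big]+O(\kappa).
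$$
Integration by parts bounds the prior average of the left side by $O(\kappa^{-1}\sup|b_a|)=O(n^{-\epsilon})$. ∎

### 4.3. The test set

The next lemma expresses the fact that all $m$ labels are produced by one measurement.

**Lemma 4.3.** Suppose that either (1) $m/n$ is bounded away from zero, or (2) the strategies are non-signalling and $m\to\infty$. Then for each $\theta$ there is a Hermitian matrix $\Gamma$ such that

(a) $\ell(\Gamma)\le4nR_\theta+o(1)$;

(b) $\operatorname{Im}\Gamma=\frac nm\operatorname{Im}L(B)+o(1)$;

(c) $\Gamma\ge\Sigma-o(1)\mathbf 1$.

*Proof.* We first restrict the purifying systems to a typical subspace. Set
$$
N_{qq'}=\frac1m\sum_iT_i(|q'\rangle\langle q|)-\delta_{qq'},\qquad \Lambda=\sum_{q,q'}N_{qq'}^*N_{qq'} .
$$
Let $\Pi$ be the spectral projection of $\Lambda$ for $[0,m^{-1/4}]$. It commutes with all physical operators.

Each $N_{qq'}$ is an average of bounded, independent, centred operators. Expanding the fourth moment gives $\|\Lambda\Omega\|=O(1/m)$. Also $\|N_{qq'}\Pi\|\le m^{-1/8}$ and $\|[N_{qq'},T_i(f)]\|=O(1/m)$ for bounded $f$. Hence
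$$
\|\Omega-\Pi\Omega\|=O(m^{-3/4}),\qquad \|N_{qq'}T_i(f)\Pi\|=O(m^{-1/8}). \tag{15}
$$
Define
$$
\Gamma_{ab}=n\langle E_a\Pi\Omega,E_b\Pi\Omega\rangle .
$$

We shall remove $\Pi$ in two different ways. In case (1), $\|\Omega-\Pi\Omega\|=o(n^{-1/2})$, so in particular $\Gamma_{ab}=n\langle E_aE_b\rangle+o(1)$.

In case (2), let $\mathsf O$ be one of $D_i^2$ and $D_iF_b$. Once averaged over the ancilla, $\mathsf O$ acts trivially on the test systems $j\neq i$. Since $\Pi\Omega=\Omega_0\otimes\Pi\varphi^{\otimes m}$, this implies
$$
\langle\Pi\Omega,\mathsf O\,T_i(f)\Pi\Omega\rangle=\langle\mathsf O\,T_i(f')\rangle,\qquad f'=f+o(1). \tag{16}
$$
Here $f'$ is defined by $\operatorname{Tr}(f'H)=\langle\Pi\Omega,H^{(i)}T_i(f)\Pi\Omega\rangle$ for $H\in M_d$.

(a) For $\lambda_p\lambda_q<0$ let
$$
v_{pq}=\frac1m\sum_iD_iT_i(|p\rangle\langle q|)\Pi\Omega=\frac1m\sum_i|g_q\rangle_i\otimes x_{ip},\qquad x_{ip}=\langle g_p|_i\,D_i\Pi\Omega .
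$$
Put $\nu_p=\sum_q\|v_{pq}\|^2$ and $\chi_p=m^{-1}\sum_i\|x_{ip}\|^2$. By Lemma 3.1(a), $\ell(\Gamma)=n\sum_p|\lambda_p|\nu_p$.

Now $\nu_p=m^{-1}\sum_i\big\langle x_{ip},\sum_q\langle g_q|_i\,v_{pq}\big\rangle$, so Cauchy–Schwarz gives
$$
\nu_p^2\le\chi_p\,\frac1m\sum_i\Big\|\sum_q\langle g_q|_i\,v_{pq}\Big\|^2=\chi_p\Big(\nu_p+\sum_{q,q'}\langle v_{pq},N_{qq'}v_{pq'}\rangle\Big).
$$
By (11) and (15), $\|v_{pq}\|=O(n^{-1/2})$ and $\|N_{qq'}v_{pq'}\|=O(m^{-1/8}n^{-1/2})$. Thus $\nu_p^2\le\chi_p(\nu_p+o(1/n))$. If $\nu_p>\chi_p$ we divide by $\nu_p$, and in either case obtain $\nu_p\le\chi_p+o(1/n)$.

Removing $\Pi$ changes $\chi_p$ by $o(1/n)$. In case (1) this holds because each $x_{ip}$ changes by $o(n^{-1/2})$. In case (2) it follows from (16) and (11). Finally $|\Delta|=|\Delta_\theta|+o(1)$, so
$$
\sum_p|\lambda_p|\chi_p=\frac1m\sum_i\langle D_i^2T_i(|\Delta|)\rangle+o(1/n)=4R_\theta+o(1/n).
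$$

(b) We have $2i\operatorname{Im}\Gamma_{ab}=n\langle\Pi\Omega,[E_a,E_b]\Pi\Omega\rangle$, and
$$
[E_a,E_b]=\frac1{m^2}\sum_{i\ne j}[D_i,D_j]\,T_i(f_a)T_j(f_b)+\frac1{m^2}\sum_iD_i^2\,[T_i(f_a),T_i(f_b)].
$$
By (11), the last sum contributes $O(1/m)$, with or without $\Pi$. Since $[S_i,S_j]=0$, for $i\ne j$ we have
$$
[D_i,D_j]=[D_j,Z_\theta^{(i)}]-[D_i,Z_\theta^{(j)}]. \tag{17}
$$
In case (2), the right side vanishes when averaged over the ancilla, and $B=0$.

In case (1), remove $\Pi$. Cyclicity of the trace gives
$$
\langle[D_i,Z_\theta^{(j)}]T_i(f_a)T_j(f_b)\rangle=\langle D_iT_i(f_a)T_j([Z_\theta,f_b])\rangle .
$$
Hence, by (12) and (17),
$$
2i\operatorname{Im}\Gamma_{ab}=\frac nm\Big(\operatorname{Tr}(B_b[Z_\theta,f_a])-\operatorname{Tr}(B_a[Z_\theta,f_b])\Big)+o(1).
$$
Lemma 4.1 shows that $(n/m)B$ is bounded, so $Z_\theta$ may be replaced by $Z$. Lemma 3.1(b) then gives (b).

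(c) Consider the vectors $(\sqrt nE_a-F_a)\Omega$ in case (1), and $(\sqrt nE_a-F_a)\Pi\Omega$ in case (2). In case (1), Lemma 4.1 shows that their Gram matrix is $\Gamma-\Sigma+o(1)$.

The same is true in case (2). There $F_a$ acts only on $\Omega_0$, so the vectors $F_a\Pi\Omega$ have Gram matrix $\|\Pi\Omega\|^2\Sigma$. By (16), (11) and $\|F_b\Omega\|=O(1)$, removing $\Pi$ changes the cross terms by $o(1)$. Positivity of Gram matrices proves (c). ∎

### 4.4. The lower bounds

**Proposition 4.4.** We have $\mathcal R(n,u,m)\ge\Phi(m/(n+m))-o(1)$. If $m\to\infty$, then $\mathcal R_{\rm ns}(n,u,m)\ge\Phi(1+n/u)-o(1)$.

*Proof.* First assume one of the hypotheses of Lemma 4.3. The matrix $\Gamma'=\Gamma-\frac nmL(B)$ is real up to $o(1)$, and $\ell(\Gamma')=\ell(\Gamma)$ by Lemma 3.1(c). Therefore
$$
4nR_\theta\ge h(\Gamma')-o(1)\ge h\Big(\Sigma-\frac nmL(B)\Big)-o(1).
$$

On the support of the prior, $\theta\ge(1-\kappa)\theta_0$. Hence $\Sigma\ge(1-\kappa)\Sigma^0$, where
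$$
\Sigma^0=\operatorname{Cov}_{\theta_0}(I)+\frac nuG(B')+\frac nmG(B).
$$
As $\Sigma$ is bounded, so is $\Sigma^0$, and we may replace $\Sigma$ by $\Sigma^0$ in the lower bound.

By (3), the resulting expression is convex in $(I,B,B')$. Average over the prior and apply Jensen's inequality. The matrix $\operatorname{Cov}_{\theta_0}(\bar I)$ is bounded, so we may substitute (14) at a cost $o(1)$. This gives $4n\bar R\ge h(\hat C)-o(1)$, where
$$
\hat C=V-L(A)+G(\bar B+\bar B')+\frac nmG(\bar B)+\frac nuG(\bar B'),\qquad A=\Big(1+\frac nm\Big)\bar B+\bar B'. \tag{18}
$$
With $s=m/(n+m)$, expanding the quadratic map $G$ shows that
$$
\hat C=C_s(A)+\Big(1-s+\frac nu\Big)G(\bar B')\ge C_s(A).
$$
This proves the first claim when $m/n$ is bounded away from zero. For non-signalling strategies, $\bar B=0$ and $\hat C=C_{1+n/u}(\bar B')$, with $\hat C=V$ if $u=0$. This proves the second claim.

By passing to subsequences, it remains to prove $\mathcal R\ge\Phi(0)-o(1)$ when $m/n\to0$. A strategy for $(n,u,m)$ gives one for $(n,u+m-1,1)$ with the same risk, by placing the test system in a random position. So assume $m=1$, and let
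$$
\Theta_a=\sum_{p,q}(f_a)_{pq}\langle q|D_1|p\rangle,\qquad \Gamma_{ab}=n\langle\Theta_a\Omega_0,\Theta_b\Omega_0\rangle ,
$$
where the matrix elements are taken on the test system. Lemma 3.1(a) gives
$$
\ell(\Gamma)=n\sum_{\lambda_p\lambda_q<0}|\lambda_p|\,\|\langle q|D_1|p\rangle\Omega_0\|^2\le n\langle D_1^2T_1(|\Delta|)\rangle=4nR_\theta+o(1).
$$
Since $B=0$, we have $\sqrt n\langle\Theta_aF_b\rangle=\sqrt n\langle E_aF_b\rangle=\Sigma_{ab}$, and so $\Gamma\ge\Sigma$. The same averaging, with $\ell$ in place of $h$, yields
$$
4n\bar R\ge\ell\big(V-L(\bar B')+G(\bar B')\big)-o(1)\ge\ell(V)-o(1).
$$
Now use (8) and the continuity of $\Phi$. ∎

## 5. Optimal strategy

We now attain these bounds. Passing to subsequences, we may assume that $m/n$ and $u/n$ converge in $[0,\infty]$. Fix a tuple $A$ and consider the observables
$$
H_a=\frac1{\sqrt n}\Big(\sum_{\rm training}(YX_a-\alpha A_a)+\beta\sum_{\rm spare}A_a+\gamma\sum_{\rm test}A_a\Big). \tag{19}
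$$
We use three choices of coefficients, each with an associated matrix $C$.

| Case | $(\alpha,\beta,\gamma)$ | $C$ |
|---|---|---|
| unrestricted, $s=m/(n+m)$ | $(s,\,0,\,1-s)$ | $C_s(A)$ |
| inductive, $\lim u/n>0$ | $(1,\,n/u,\,0)$ | $C_{1+n/u}(A)$ |
| inductive, $u/n\to0$ | $(0,0,0)$ | $V$ |

In each case $n\alpha=u\beta+m\gamma$, so $H_a$ has mean $\sqrt n\operatorname{Tr}(X_a\Delta_\theta)$. The covariance matrix at $\theta_0$ is
$$
\Sigma^H=V-\alpha L(A)+\Big(\alpha^2+\frac un\beta^2+\frac mn\gamma^2\Big)G(A)=C+\gamma L(A). \tag{20}
$$
The quantities $C,\gamma,\Sigma^H$ converge, and in asymptotic formulas we use the same letters for their limits. The summand of $H_a$ on system $j$ has norm at most $c_j$, where
$$
\max_jc_j=O(n^{-1/2}),\qquad\sum_jc_j^2=O(1). \tag{21}
$$

Take a pointer with Hilbert space $L^2(\mathbb R^k)$, in a Gaussian state $\psi$ to be chosen below. Let $P_a$ be multiplication by $\xi_a$, and let $Q_a=i\,\partial/\partial\xi_a$. Apply the unitary $U=\exp(-i\sum_aP_aH_a)$ and measure $Q$, with outcome $x$. Then measure
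$$
\hat Z(x)=\operatorname{sign}\Big(Z+n^{-1/2}\sum_ax_aX_a\Big) \tag{22}
$$
on every test system. The guesses are the commuting observables $S_i=U^*\hat Z(Q)^{(i)}U$. If $\gamma=0$, the strategy is inductive.

By (10), it suffices to expand $\sqrt nD_i$ up to $o(1)$ in the seminorm $\|\mathsf O\|_i=\operatorname{Tr}(\varrho_i\mathsf O^*\mathsf O)^{1/2}$. Polynomial factors in $\xi$ are harmless because $\psi$ is a fixed Gaussian.

*The pointer reading.* Differentiating $U$ gives $Q_a':=U^*Q_aU=Q_a+\tilde H_a(P)$, where
$$
\tilde H_a(\xi)=\int_0^1e^{it\xi\cdot H}H_ae^{-it\xi\cdot H}\,dt=H_a+\frac i2\sum_b\xi_b[H_b,H_a]+O(|\xi|^2n^{-1/2}).
$$
The remainder is in operator norm, and comes from $\sum_jc_j^3=O(n^{-1/2})$.

Once normalised, $\varrho_i$ is a product state. In it, $[H_a,H_b]$ has mean $2i\operatorname{Im}\Sigma^H_{ab}+o(1)$ and variance $O(\sum_jc_j^4)=O(1/n)$. Consequently, in $\|\cdot\|_i$,
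$$
Q_a'=Q_a+H_a+\sum_b(\operatorname{Im}\Sigma^H_{ab})P_b+o(1). \tag{23}
$$

For fixed $\xi$, the operator $\tilde H_a(\xi)$ is again a sum of one-system terms obeying (21). Its mean is $O(n^\epsilon+|\xi|)$, its fourth central moment is $O(1)$, and its first derivatives in $\xi$ have norm $O(1)$. Expanding $(Q_a+\tilde H_a)^2$ therefore gives the second of the bounds
$$
\|(1+|P|)Q'_a\|_i=O(n^\epsilon),\qquad\|Q_a'^{\,2}\|_i=O(n^{2\epsilon}), \tag{24}
$$
and the first follows directly.

*The back-action.* On a test system, $U^*X_a^{(i)}U=X_a^{(i)}+O(|\xi|n^{-1/2})$ and
$$
U^*Z^{(i)}U=Z^{(i)}+\frac\gamma{\sqrt n}\sum_b\xi_b\,i[A_b,Z]^{(i)}+O(|\xi|^2/n). \tag{25}
$$
By Lemma 3.1(a) and (b),
$$
i[A_b,Z]=\sum_aX_aM_{ab},\qquad M_{ab}=-2\operatorname{Im}\Delta(X_aA_b).
$$
The antisymmetric part of $M$ is $-\operatorname{Im}L(A)$.

*The risk.* For odd Hermitian $y$ we have $(Z+y)^2=\mathbf 1+y^2$, so $\|\operatorname{sign}(Z+y)-Z-y\|\le\frac12\|y\|^2$. By (24), linearising (22) changes $\sqrt nS_i$ by $O(n^{-1/2+2\epsilon})=o(1)$. The remainder in (5) has the same order after multiplication by $\sqrt n$.

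Let $H_a^\circ$ be $H_a$ with its summand on test system $i$ removed, centred at $\theta$. Combining (5) with (23)–(25), we get
$$
\sqrt nD_i=\sum_aX_a^{(i)}(H_a^\circ+\zeta_a)+o(1),\qquad \zeta=Q+M'P,\qquad M'=\operatorname{Im}\Sigma^H+\gamma M. \tag{26}
$$
By (20), the antisymmetric part of $M'$ is $\operatorname{Im}C$. Hence $[\zeta_a,\zeta_b]=-2i\operatorname{Im}C_{ab}$. Writing $\Xi_{ab}=\langle\psi,\zeta_a\zeta_b\psi\rangle$, we see that $C+\Xi$ is real.

The operators $X_a^{(i)}$, $H_a^\circ$ and $\zeta_a$ act on different tensor factors. So (10), (26), (20) and Lemma 3.1(c) give
$$
4nr_i=\ell(\Sigma^H+\Xi)+o(1)=\ell(C+\Xi)+o(1)=\operatorname{Tr}C+\operatorname{Tr}\Xi+o(1).
$$

It remains to choose the pointer state. For $\eta>0$ put $\mathsf A=|\operatorname{Im}C|+\eta\mathbf 1$, using the matrix absolute value, and take
$$
\psi(\xi)\propto\exp\Big(-\frac12\,\xi\cdot\mathsf A\xi+\frac i2\,\xi\cdot M'\xi\Big). \tag{27}
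$$
Then $\zeta\psi=((\operatorname{Im}C)\xi-i\mathsf A\xi)\psi$, and $|\psi|^2$ has covariance $\frac12\mathsf A^{-1}$. Thus
$$
\operatorname{Tr}\Xi=\tfrac12\operatorname{Tr}\big(|\operatorname{Im}C|^2\mathsf A^{-1}\big)+\tfrac12\operatorname{Tr}\mathsf A\le\|\operatorname{Im}C\|_1+\tfrac12k\eta .
$$
We conclude that, uniformly over the local ball,
$$
4nR_\theta\le h(C)+\tfrac12k\eta+o(1). \tag{28}
$$

**Theorem 5.1.** Assume (2), and let $m=m_n\ge1$ and $u=u_n\ge0$ be arbitrary sequences. With $\Phi$ given by (7) and $n/0=\infty$,
$$
\mathcal R(n,u,m)=\Phi\Big(\frac m{n+m}\Big)+o(1),\qquad
\mathcal R_{\rm ind}(n,u,m)=\Phi\Big(1+\frac nu\Big)+o(1).
$$
If $m\to\infty$, then also $\mathcal R_{\rm ns}(n,u,m)=\Phi(1+n/u)+o(1)$.

The constants are approached arbitrarily closely by the following procedure:

1. prepare the pointer in the state (27), with $A$ nearly optimal in (7);
2. couple it to the collective observables (19) and read its position $x$;
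3. measure the observable (22) separately on each test system.

*Proof.* Since $\Phi$ is continuous on $[0,\infty]$, it suffices to treat subsequences along which $m/n$ and $u/n$ converge. The upper bounds follow from (28), by optimising over $A$ and letting $\eta\to0$, together with $\mathcal R_{\rm ns}\le\mathcal R_{\rm ind}$. The lower bounds are Proposition 4.4. For inductive strategies, use $\mathcal R_{\rm ind}(n,u,m)=\mathcal R_{\rm ind}(n,u,n)\ge\mathcal R_{\rm ns}(n,u,n)$. ∎

Even the unrestricted procedure ends by applying a classical classifier. It applies it, however, to test systems which have been rotated through an angle of order $n^{-1/2}$ by the measurement that produced the classifier. This rotation is the term $\gamma MP$ in (26). It is correlated with the pointer noise and can cancel it.

### 5.1. The case of qubits

Choose axes so that $\Delta=\frac12(\delta\mathbf 1+D\sigma_z)$, where $\delta=\pi_0-\pi_1$ and $D>|\delta|$. Write $\tau=\frac12(\mathbf 1+\vec t\cdot\vec\sigma)$, $t=\|\vec t\,\|<1$ and $t_\perp^2=t^2-t_z^2$.

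**Corollary 5.2.** For qubits and $0<s<\infty$,
$$
\Phi(s)=\frac1{4D}\max_{|b|\le1}\left[2(1-bt_z)-\frac{(\delta-bD)^2}{s\,(1-b^2t^2)}\left(2(1+bt_z)+\frac{t_\perp^2(1-b^2)}{1-t^2}\right)\right]. \tag{29}
$$
The end points are
$$
\Phi(0)=\frac{1-\delta t_z/D}{2D},\qquad\Phi(\infty)=\frac{1+|t_z|}{2D}.
$$

*Proof.* Take $X_1=\sigma_x/\sqrt D$, $X_2=\sigma_y/\sqrt D$ and $A_j=\vec a_j\cdot\vec\sigma/\sqrt D$. Put $w=\vec a_1+i\vec a_2$ and $v=(1,i,0)^T$, and define $\mathsf Tw=i\,\vec t\times w$. With $K'_{12}=b$, the linear functional in (3), evaluated at $DC_s(A)$, equals
$$
2(1-bt_z)-2(\delta-bD)\operatorname{Re}(v^*w)+s\,w^*\big(\mathbf 1-\vec t\,\vec t^{\,T}-b\mathsf T\big)w .
$$
This is convex in $w$ and affine in $b\in[-1,1]$, so the minimax theorem lets us minimise over $w$ first.

The matrix in the last term is positive definite. Its inverse is $(1-t^2)^{-1}$ along $\vec t$, and $(\mathbf 1+b\mathsf T)/(1-b^2t^2)$ on the orthogonal complement. Using $\|v\|^2=2$, $|\vec t\cdot v|^2=t_\perp^2$ and $v^*\mathsf Tv=2t_z$ gives (29). The end points are $\ell(V)/4$ and $h(V)/4$. ∎

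The value $\Phi(\infty)$ is the constant of [2] for unknown priors. In the notation of that paper, $t_z=\pi_0r_0\sin\varphi_0-\pi_1s_0\sin\varphi_1$, and the correction for unknown priors cancels the term $r_0s_0\cos\varphi_0\cos\varphi_1$.

If $\vec r_\rho,\vec r_\sigma$ are the Bloch vectors of the two states, then $Dt_z=\pi_0^2\|\vec r_\rho\|^2-\pi_1^2\|\vec r_\sigma\|^2$. By Lemma 3.3, the curve is flat exactly when $\pi_0\|\vec r_\rho\|=\pi_1\|\vec r_\sigma\|$. This includes the equal priors and equal purities for which [7] found no gain from quantum memory.

### 5.2. Comparison of the strategies

For commuting qubit states, $t_\perp=0$ and (29) becomes
$$
\Phi(s)=\frac1{2D}\max_{|b|\le1}\left[1-bt_z-\frac{(\delta-bD)^2}{s(1-bt_z)}\right]. \tag{30}
$$

**Example 5.3.** Let $\rho=|0\rangle\langle0|$ and $\sigma=\mathbf 1/2$, with equal priors. Then $\delta=0$ and $D=t_z=1/2$. Substituting $y=1-b/2$, we must maximise $y-(y-1)^2/(sy)$ over $[1/2,3/2]$. The result is
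$$
\Phi(s)=\begin{cases}\dfrac2{1+\sqrt{1-s}},&0\le s\le5/9,\\[2mm]\dfrac32-\dfrac1{6s},&s\ge5/9.\end{cases}
$$
The optimal constant is $1$ for $m=o(n)$, then $4-2\sqrt2\approx1.17$ for $m=n$, and $4/3$ for $m\gg n$. The best classifier learned from the training set alone has constant $3/2$.

The two branches meet at $m=5n/4$. Below this value the maximising $b$ is interior, which forces $\operatorname{Im}C=0$ at the optimum. The pointer noise $\operatorname{Tr}\Xi$ can then be made arbitrarily small.

**Example 5.4.** Let $\rho=|0\rangle\langle0|$, $\sigma=\operatorname{diag}(1-\eta,\eta)$ and $0<\delta<1$. As $\eta\to0$, we have $t_z\to1$ and $D\to\delta$. The inequality $\tau\ge\pm\Delta$ gives $|\delta-bD|\le1-bt_z$, so the bracket in (30) converges uniformly in $b$. Hence, for $s>0$,
$$
\Phi(s)\longrightarrow\frac1\delta\max\Big\{0,\,1-\frac{\delta^2}s\Big\}.
$$
It follows that $\Phi(1)/\Phi(0)$ is unbounded, already for qubits. Letting $\delta$ approach $1$ shows that $\Phi(\infty)/\Phi(1)$ is unbounded as well.

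## 6. Conclusions

We have found the exact local minimax constant for labelling any number of quantum systems with one training set. Any $o(n)$ systems can be labelled as accurately as a single one, to leading order. For $m\asymp n$ the risk per label generically increases with $m$, which cannot happen with classical data. For $m\gg n$ it tends to the risk of an inductive learner with unlimited unlabelled data.

For growing batches, the whole advantage over induction depends on letting test systems influence one another's labels. Once this is forbidden, the optimal constant is the inductive one, at any rate of growth of $m$.

Our results assume a fixed dimension, two classes and an invertible Helstrom operator. The optimal procedure also needs the whole batch before it announces any label. We do not know the optimal constant when $m\asymp n$ and each test system must be labelled before the next one arrives.
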